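# Optimal Privacy and Robustness in Federated Learning without a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in dimension $d$ with $n$ workers, of which $f$ are malicious and may collude with a curious server. Allouah, Guerraoui and Stephan (2025) showed that pairwise shared secrets allow a privacy cost of order $(f+1)d/(n^2\varepsilon^2)+f/(n\varepsilon^2)$. They asked what the optimal utility is, and whether their algorithm CafCor attains it. Under the same trust assumptions, we reduce the privacy cost to $d/(n^2\varepsilon^2)$, even when a constant fraction of the workers is malicious, and we keep their covariance-based robustness guarantee. Unless the heterogeneity is very small, our rate is optimal up to constants. It also improves on the best known rate with a trusted server. The main ingredient is a polynomial-time aggregation rule with both optimal high-dimensional robustness and optimal, dimension-free sensitivity. The workers evaluate this rule interactively. We prove that the factor $f$ is unavoidable without interaction, and deduce that CafCor is not optimal.

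## 1 Introduction

In federated learning, workers train a common model by sending gradient information to a server. This exposes them to two threats. The server can infer private data from what it receives, and malicious (Byzantine) workers can steer the model by sending false gradients. The usual defenses pull in opposite directions: differential privacy (DP) hides individual gradients, while robust aggregation inspects them.

**Threat models.** Central DP relies on a trusted server. Local DP trusts nobody, but its privacy cost is about $n$ times larger. Secret-based local DP (SecLDP; Allouah et al., 2024) assumes only that every two workers share private randomness. In this model, for smooth strongly convex losses, the CafCor algorithm of Allouah et al. (2025) has excess loss of order

$$
(f+1)\,\varrho_{\rm DP}+\frac{fC^2\log(1/\delta)}{n\varepsilon^2}+\frac fn G_{\rm cov}^2,
\qquad \varrho_{\rm DP}:=\frac{C^2d\log(1/\delta)}{n^2\varepsilon^2}. \tag{1}
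$$

Here $C$ bounds the gradients, and $G_{\rm cov}^2$ bounds the largest eigenvalue of the covariance of the honest gradients. When $f$ is proportional to $n$, this is no better than local DP.

### 1.1 Contributions

**Algorithm.** We introduce the *Gaussian-Smoothed Filter* (GSF). Like CafCor's aggregation rule, its error is controlled by the largest eigenvalue of the honest covariance, which it does not need to know. In addition, replacing one input moves its output by only $O(C/(n-2f))$, in every dimension. Our learning algorithm, GsfSec, uses the shared secrets to release a noisy value of GSF and nothing else.

**Closing the gap.** For $n\ge(2+\eta)f$ with $\eta>0$ constant, we obtain the last row below. We write $G_{\rm tr}^2$ for a bound on the trace of the honest covariance. It can exceed $G_{\rm cov}^2$ by a factor of order $\min\{n,d\}$.

| Method | Server | Excess loss, up to curvature factors |
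|---|---|---|
| CafCor (Allouah et al., 2025) | untrusted | bound (1) |
| Noisy clipped mean (folklore) | trusted or emulated | $\varrho_{\rm DP}+\frac{f^2}{n^2}C^2$ |
| Noisy trimmed mean (as in Xiang et al., 2026) | trusted | $\varrho_{\rm DP}+\frac fnG_{\rm tr}^2$ |
| **GsfSec** | untrusted | $\varrho_{\rm DP}+\min\{\frac fnG_{\rm cov}^2,\frac{f^2}{n^2}C^2\}$ |

We prove a matching lower bound when $G_{\rm cov}^2\gtrsim C^2\big(\frac1d+\frac{\log(1/\delta)}{n\varepsilon}\big)$.

**Necessity of interaction.** Every non-interactive SecLDP algorithm has error $\Omega(C^2\min\{1,fd/(n^2\varepsilon^2)\})$, however its randomness is correlated. This also applies to CafCor, for any number of iterations.

Our results concern achievable rates. GsfSec has polynomial cost, but it uses general secure computation and is much more expensive than CafCor. We report no experiments and do not optimize constants.

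### 1.2 Related Work

We take our setting from Allouah et al. (2025), who use the spectral robustness criterion of Allouah et al. (2023). The closest later work is by Xiang et al. (2026). They assume a trusted server and show that the coordinate-wise trimmed mean has sensitivity $O(C/n)$. Their upper and lower bounds measure heterogeneity by the trace, so they do not settle the spectral case. Vithana et al. (2025) analyze one-round mean estimation with dropouts, for additive noise and linear decoders. Our non-interactive lower bound allows arbitrary messages and decoders.

Replacing a trusted curator by secure computation is a classical idea (Dwork et al., 2006). It has been applied to robust learning by Gu et al. (2025) and Touat et al. (2026), among others, and we claim no novelty for that step. The missing piece was a function worth computing. Private robust mean estimators such as those of Liu et al. (2021), Hopkins et al. (2022) and Kothari et al. (2022) are designed for $n\gtrsim d$, whereas federated learning typically has $d\gg n$. Iverson et al. (2026) study the sensitivity of robust estimators on Gaussian samples, while we need a worst-case bound. Without privacy, Chen et al. (2025) obtain optimal robustness near $f=n/2$ in polynomial time.

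GSF draws on several earlier ideas.

- Formula (3) is a functional analogue of the Steiner point of a convex body (see Sellke, 2020). Ben-Eliezer et al. (2022) used the Steiner point for privacy, with a Lipschitz constant of order $\sqrt d$.
- Optimal values of packing programs were used to control sensitivity by Kasiviswanathan et al. (2013).
- Kothari et al. (2022) stabilize a convex relaxation by varying its outlier budget.
- Our relaxation is in the spirit of Steinhardt et al. (2018).

Our lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015).

## 2 Problem Statement

Worker $i\in[n]$ holds a dataset $\mathcal D_i\in\mathcal X^m$ and the differentiable loss $\mathcal L_i(\theta)=\frac1m\sum_{x\in\mathcal D_i}\ell(\theta;x)$. Models lie in a closed convex set $\Theta\subseteq\mathbb R^d$. All communication goes through the server, in synchronous rounds.

We write $\mathbb B_C$ for the centered Euclidean ball of radius $C$, and $\mathrm{Clip}(\cdot\,;C)$ for the projection onto it. The symbol $\lesssim$ hides absolute constants.

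### 2.1 Robustness

An unknown set $\mathcal H$ of $n-f$ workers is honest, where $f<n/2$. The others are computationally unbounded and behave arbitrarily. In utility statements they may know every dataset. They do not see the private coins of honest workers, or secrets shared between two honest workers. Let $\mathcal L_{\mathcal H}=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i$, and assume $\mathcal L_\star=\inf_\Theta\mathcal L_{\mathcal H}$ is finite.

**Definition 2.1.** An algorithm is *$(f,\varrho)$-robust* if its output satisfies $\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_\star]\le\varrho$ for every behavior of the malicious workers.

### 2.2 Differential Privacy

Workers $i$ and $j$ share a sequence $S_{ij}$ of independent uniform bits. The server follows the protocol, but the malicious workers reveal all their secrets to it. This is the strongest collusion covered by (1). Two collections of datasets are *adjacent* if they differ only in the dataset of one honest worker.

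**Definition 2.2.** An algorithm is *$(\varepsilon,\delta)$-SecLDP* if, for every fixed malicious strategy and every value of the revealed secrets, the transcript of all communications together with the output is $(\varepsilon,\delta)$-DP for this adjacency.

Privacy must hold for all datasets. The following assumptions are used only for utility.

### 2.3 Assumptions

**Assumption 2.1 (Bounded heterogeneity).** For all $\theta\in\Theta$ and unit vectors $v$,
$$\frac1{n-f}\sum_{i\in\mathcal H}\langle v,\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\rangle^2\le G_{\rm cov}^2.$$

**Assumption 2.2 (Bounded gradients).** For all $\theta\in\Theta$, $i\in\mathcal H$ and $x\in\mathcal D_i$, we have $\|\nabla\ell(\theta;x)\|\le C$.

Allouah et al. (2025) make both assumptions with $\Theta=\mathbb R^d$. We allow a general $\Theta$ because a strongly convex function has bounded gradients only on a bounded set. We use full local gradients, so we need no variance assumption.

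## 3 Algorithm: GsfSec

GsfSec is projected gradient descent with a noisy robust aggregate. Set $\zeta=C/(nT)$ and $\beta=\delta^2/(12T^2)$, and let $\Gamma=\frac{\zeta}{2d}\mathbb Z^d$.

> **Algorithm 1: GsfSec**
>
> **Input:** $\theta_1\in\Theta$; threshold $C$; noise level $\sigma$; horizon $T$; learning rates $(\gamma_t)$; output probabilities $(\pi_t)$.
>
> For $t=1,\dots,T$:
>
> 1. The server broadcasts $\theta_t$. Each honest worker $i$ rounds the coordinates of $\mathrm{Clip}(\nabla\mathcal L_i(\theta_t);C)$ toward zero, obtaining $x_i\in\Gamma\cap\mathbb B_C$.
> 2. The workers securely evaluate the following map, with security error $\beta$.
>    - (a) Replace each input outside $\Gamma\cap\mathbb B_C$ by $0$.
>    - (b) Compute $\hat F_t\in\Gamma$ that is within $\zeta$ of $\mathrm{GSF}_\zeta(x_1,\dots,x_n)$ with probability at least $1-\beta$.
>    - (c) Output $R_t=\hat F_t+\xi_t$. Here $\xi_t$ is an $\mathcal N(0,\sigma^2I_d)$ vector rounded to the nearest point of $\Gamma$, sampled up to total variation error $\beta$.
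> 3. The workers report $R_t$. The server takes the majority value and sets $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\gamma_tR_t)$.
>
> **Return** $\hat\theta=\theta_t$ with probability $\pi_t$.

Step 2 uses the honest-majority protocol of Rabin and Ben-Or (1989), stated in Appendix A.4. The server acts as its broadcast channel. The server also relays private messages, which are padded to a fixed length and encrypted with fresh bits of $S_{ij}$ as one-time pads. No further trust and no computational assumption are needed.

**Gaussian-Smoothed Filter.** For an integer $k\ge0$, define the polytope
$$
\mathcal P_k=\Big\{(w,W)\in\mathbb R^n\times\mathbb R^{n\times n}:\ 0\le W_{ij}\le w_i\le1\ \ \forall i,j,\quad \sum_jW_{ij}\ge(n-k)w_i\ \ \forall i\Big\}.
$$
The weight $w_i$ says how much of input $i$ is kept. A kept input must be compared with at least $n-k$ inputs, and $W$ records these comparisons. Their spread is the convex function
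$$
\Lambda_x(W)=\lambda_{\max}\Big(\frac1{2n^2}\sum_{i,j}W_{ij}(x_i-x_j)(x_i-x_j)^\top\Big).
$$
The smallest spread that can be reached by discarding weight $k$ is
$$
\lambda_k(x)=\min\Big\{\Lambda_x(W):(w,W)\in\mathcal P_k,\ \sum_iw_i\ge n-k\Big\}.
$$

> **Algorithm 2: $\mathrm{GSF}_\zeta$**
>
> **Input:** $x_1,\dots,x_n\in\mathbb B_C$; $f<n/2$; tolerance $\zeta\ge0$. If $f=0$, return the average.
>
> 1. Set $K=\lceil f(n-2f)/(4n)\rceil$. For $r=0,\dots,K-1$, set $k_r=f+K-1-r$ and $l_r=f+K-1+r$, and let
> $$Q_r(x)=\{w:\ \exists W,\ (w,W)\in\mathcal P_{l_r},\ \Lambda_x(W)\le\lambda_{k_r}(x)+\zeta^2\}.$$
> 2. Set $y_i=(x_i/C,1)\in\mathbb R^{d+1}$. For $g\in\mathbb R^{d+1}$, set $a_i(g)=1+\frac14\langle g,y_i\rangle$ and
> $$h_r(g;x)=\max_{w\in Q_r(x)}\sum_iw_i\,a_i(g)^2,\qquad \bar h=\frac1K\sum_{r=0}^{K-1}h_r. \tag{2}$$
> 3. With $g\sim\mathcal N(0,I_{d+1})$, set
> $$U(x)=(U_1,U_2)=2\,\mathbb E[g\,\bar h(g;x)]\in\mathbb R^d\times\mathbb R. \tag{3}$$
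>
> **Return** $CU_1/U_2$.

If every weight were $1$, the rule would return the average. The maximizers in (2) may jump when one input changes, but (3) uses only the optimal *values*, whose average is stable. This gives low sensitivity. Gaussian integration by parts then rewrites (3) in terms of the *maximizers*, which give little weight to harmful inputs. This gives robustness.

## 4 Theoretical Analysis

### 4.1 Privacy Analysis

The next two results are proved in Appendix A.

**Proposition 4.1 (Sensitivity and computation).** Let $f<n/2$ and $\zeta\ge0$. If $x,x'\in\mathbb B_C^n$ differ in one input, then
$$\|\mathrm{GSF}_\zeta(x)-\mathrm{GSF}_\zeta(x')\|\le\Delta:=\frac{1300\,C}{n-2f}.$$
For $0<\zeta\le C$, the output can be computed to accuracy $\zeta/2$, with probability $1-\beta$, in time polynomial in the input length, $C/\zeta$ and $\log(1/\beta)$.

**Theorem 4.1.** Let $\delta\in(0,\frac12]$, $0<\varepsilon\le\log(1/\delta)$ and $f<n/2$. Algorithm 1 is $(\varepsilon,\delta)$-SecLDP if
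$$\sigma^2=\frac{16\,T\Delta^2\log(2/\delta)}{\varepsilon^2}. \tag{4}$$

### 4.2 Utility Analysis

For $S\subseteq[n]$, let $\bar x_S$ be the average of $(x_i)_{i\in S}$, and let
$$\lambda_S=\lambda_{\max}\Big(\frac1{|S|}\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top\Big).$$

**Proposition 4.2 (Robustness).** Let $f<n/2$, $\zeta\ge0$ and $x\in\mathbb B_C^n$. For every $S$ of size $n-f$,
$$
\|\mathrm{GSF}_\zeta(x)-\bar x_S\|^2\le\min\Big\{\frac{900f}{n-2f}(\lambda_S+\zeta^2),\ \frac{2500f^2}{n^2}C^2\Big\}.
$$

The proof is in Appendix B. For $\zeta=0$, the first bound is the criterion satisfied by CafCor's filter. Any rule meeting this criterion returns $z$ whenever $n-f$ inputs equal $z$. Changing $n-2f$ inputs can therefore move its output from $Ce_1$ to $-Ce_1$. So its sensitivity is at least $2C/(n-2f)$, and Proposition 4.1 is optimal up to the constant.

We now state the convergence guarantee, proved in Appendix C. Let
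$$B:=\min\Big\{\frac f{n-2f}G_{\rm cov}^2,\ \frac{f^2}{n^2}C^2\Big\}.$$

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with the parameters of Theorem 4.1.

1. *Suppose $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex on $\Theta$.* With $\gamma_t=\frac4{\mu(t+1)}$ and $\pi_t=\frac{2t}{T(T+1)}$,
$$\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_\star]\lesssim\frac1\mu\Big(\frac{C^2d\log(1/\delta)}{(n-2f)^2\varepsilon^2}+B+\frac{C^2}T\Big).$$
2. *Suppose $\Theta=\mathbb R^d$ and $\mathcal L_{\mathcal H}$ is $L$-smooth.* Let $\mathcal L_0=\mathcal L_{\mathcal H}(\theta_1)-\mathcal L_\star$. With $\gamma_t=\min\{1/L,\sqrt{\mathcal L_0/(LTd\sigma^2)}\}$ and $\pi_t=1/T$,
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\lesssim\frac{C\sqrt{L\mathcal L_0\,d\log(1/\delta)}}{(n-2f)\varepsilon}+B+\frac{L\mathcal L_0+C^2}T.$$

### 4.3 Privacy-Utility Trade-off

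Our main result follows by combining the two theorems.

**Corollary 4.1.** Let $n\ge(2+\eta)f$ for an absolute constant $\eta>0$, and let $T\ge n^2\varepsilon^2/d$. In the strongly convex setting of Theorem 4.2, GsfSec is $(\varepsilon,\delta)$-SecLDP and $(f,\varrho)$-robust with
$$
\varrho\lesssim\frac1\mu\left(\frac{C^2d\log(1/\delta)}{n^2\varepsilon^2}+\min\Big\{\frac fnG_{\rm cov}^2,\ \frac{f^2}{n^2}C^2\Big\}\right).
$$

Compared with (1), the factor $f+1$ and the second term disappear, and the heterogeneity term is no larger. Smoothness is not required. In the non-convex case, the privacy term improves on CafCor's by a factor of order at least $\sqrt{f+1}$.

### 4.4 Lower Bounds

Both lower bounds, proved in Appendix D, use one loss. Let $\phi$ be the Huber function with $\nabla\phi(\theta)=\mathrm{Clip}(\mu\theta;C/2)$, and set
$$\ell(\theta;x)=\phi(\theta)-\langle x,\theta\rangle,\qquad\mathcal X=\mathbb B_{C/2},\qquad\Theta=\mathbb B_{C/(2\mu)}. \tag{5}$$
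This loss is $\mu$-strongly convex on $\Theta$. On all of $\mathbb R^d$ it is convex and $\mu$-smooth, with gradients of norm at most $C$.

In both theorems, $\mathcal A$ is an algorithm that is $(f,\varrho)$-robust for (5) whenever Assumption 2.1 holds. Its output may lie outside $\Theta$. The constant $c>0$ is absolute and sufficiently small.

**Theorem 4.3.** We have $\varrho\gtrsim B/\mu$. Suppose moreover that the output of $\mathcal A$ is $(\varepsilon,\delta)$-DP, where
$$e^{-cd}\le\delta\le\frac c{n^2},\qquad\varepsilon\le\frac{\log(1/\delta)}2,\qquad G_{\rm cov}^2\ge\frac{C^2}c\Big(\frac1d+\frac{\log(1/\delta)}{n\varepsilon}\Big).$$
Then, even with a trusted server, $\varrho\gtrsim\frac1\mu\min\{C^2,\ \varrho_{\rm DP}+B\}$.

Under strong convexity and Assumption 2.2, every point of $\Theta$ has excess loss at most $C^2/(2\mu)$. Corollary 4.1 therefore gives the minimax rate in this regime, including the factor $\log(1/\delta)$.

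Call an algorithm *non-interactive* if each worker sends one message, computed from its own data, secrets and coins, and the server computes the output from these messages.

**Theorem 4.4.** Let $1\le f<n/2$, $\min\{n,d\}\ge1/c$, $\varepsilon\le1$, $\delta\le c/n$ and $G_{\rm cov}^2\ge\frac{C^2}c(\frac1d+\frac1n)$. If $\mathcal A$ is non-interactive and $(\varepsilon,\delta)$-SecLDP, then
$$\varrho\gtrsim\frac{C^2}\mu\min\Big\{1,\frac{fd}{n^2\varepsilon^2}\Big\}.$$
This holds even for arbitrarily correlated secrets, and even if the malicious workers only stay silent. It also holds for every $(\varepsilon,\delta)$-SecLDP configuration of CafCor with clipping threshold $C$, whatever its horizon, learning rates, momentum or aggregation rule.

For example, take $\mu=C=\varepsilon=1$, $\delta=n^{-3}$, $f=n/4$, $d=n^{3/2}$ and $G_{\rm cov}^2=n^{-1/2}$. The minimax error is $\Theta(\log n/\sqrt n)$, and GsfSec attains it. CafCor has worst-case error $\Omega(1)$. The other two guarantees in the table also fail to vanish, since $G_{\rm tr}^2$ can be of constant order.

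## 5 Conclusion

With pairwise secrets and interaction, malicious workers need not increase the order of the privacy cost, and robustness can still be governed by the top eigenvalue of the honest covariance. Without interaction, the loss of a factor $f$ is unavoidable, up to $\log(1/\delta)$.

Two questions remain. We have not determined the optimal privacy term for heterogeneity below the threshold of Theorem 4.3. We also do not know whether our rate can be reached at a cost close to CafCor's.

## Impact Statement

This work is theoretical. Its guarantees assume that the server follows the protocol and that a majority of the workers is honest.

## Organization of the Appendix

We prove sensitivity and privacy in Appendix A, robustness in Appendix B, convergence in Appendix C, and the lower bounds in Appendix D.

## A Privacy Analysis: Proofs of Proposition 4.1 and Theorem 4.1

### A.1 Preliminaries

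Propositions 4.1 and 4.2 are immediate for $f=0$, so we prove them for $f\ge1$. Put $\omega=(n-2f)/n$. From $K-1<\omega f/4\le K$ and $f<n/2$, we get
$$
f\le k_r\le\tfrac54f,\qquad k_r\le l_r,\qquad n-f-l_r\ge\tfrac34\omega n,\qquad 1+\frac{k_0}K\le\frac6\omega. \tag{6}
$$

For a function $\psi$ of $g$, write $\|\psi\|_{L^2}=(\mathbb E\psi(g)^2)^{1/2}$. Each $a_i$ is Gaussian with mean $1$ and variance at most $1/8$, so
$$\mathbb Ea_i^2\le\tfrac98,\qquad\|a_i^2\|_{L^2}\le\tfrac{11}8. \tag{7}$$
By Cauchy–Schwarz,
$$\|\mathbb E[g\,\psi(g)]\|=\sup_{\|v\|=1}\mathbb E[\langle g,v\rangle\psi(g)]\le\|\psi\|_{L^2}. \tag{8}$$
This inequality is the reason no dimension factor appears.

Each $Q_r(x)$ is nonempty, compact and convex. Let $w=w^r(g)$ be the maximizer of least norm in (2). Define
$$h_K=\sum_ia_i^2,\qquad D_r=h_K-h_r=\sum_i(1-w_i)a_i^2\ge0.$$
Expectations involving $w$ are over $g$ and an independent uniform $r\in\{0,\dots,K-1\}$. We abbreviate $F(x)=\mathrm{GSF}_\zeta(x)$.

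**Lemma A.1.** For every $x\in\mathbb B_C^n$, the following hold.

(a) For each $r<K$, $\mathbb ED_r\le\frac{45}{32}f$ and $\|D_r\|_{L^2}\le\frac{11}8k_r$.

(b) $U=\mathbb E\sum_iw_ia_iy_i$.

(c) $U_2\ge n/7$ and $\|F(x)\|\le7.5\,C$.

(d) If $V=(V_1,V_2)\in\mathbb R^d\times(0,\infty)$, then $\|CV_1/V_2-F(x)\|\le7.6\,C\|V-U\|/V_2$.

*Proof.* (a) Let $(w^\circ,W^\circ)$ attain $\lambda_{k_r}(x)$. Since $\mathcal P_{k_r}\subseteq\mathcal P_{l_r}$, we have $w^\circ\in Q_r(x)$. Hence $D_r\le\sum_i(1-w_i^\circ)a_i^2$. The coefficients $1-w_i^\circ$ are nonnegative, do not depend on $g$, and sum to at most $k_r$. Now apply (6) and (7).

(b) The function $h_r$ is convex in $g$ and has at most quadratic growth. It is therefore locally Lipschitz and differentiable almost everywhere, with a gradient of at most linear growth. Gaussian integration by parts gives $\mathbb E[gh_r]=\mathbb E\nabla h_r$.

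Let $g$ be a point of differentiability, with maximizer $w$. The function $g'\mapsto h_r(g')-\sum_iw_ia_i(g')^2$ is nonnegative and vanishes at $g$. Its gradient at $g$ is thus zero, which means $\nabla h_r(g)=\frac12\sum_iw_ia_iy_i$. Average over $r$.

(c) Cauchy–Schwarz gives $\sum_i(1-w_i)a_i\le\sqrt{nD_r}$. By (a) and (b),
$$U_2=n-\mathbb E\sum_i(1-w_i)a_i\ge n\big(1-\sqrt{45/64}\big)\ge n/7.$$
Also $\|U_1\|\le\sum_i\mathbb E|a_i|\le n\sqrt{9/8}$, which gives the bound on $F(x)$.

(d) We have
$$\frac{CV_1}{V_2}-F(x)=\frac{C(V_1-U_1)-(V_2-U_2)F(x)}{V_2}.$$
Apply Cauchy–Schwarz, (c), and $\sqrt{1+7.5^2}\le7.6$. ∎

### A.2 Sensitivity

Changing one input costs one level in (2).

**Lemma A.2.** Let $x,x'$ differ only at index $s$, and let $a_s$ be computed from $x$. For all $g$ and $0\le r<K$,
$$h_r(g;x)\le h_{r+1}(g;x')+a_s(g)^2.$$

*Proof.* Given $(w,W)\in\mathcal P_k$, obtain $(w^-,W^-)$ by setting $w_s$, row $s$ and column $s$ to zero. For $i\ne s$,
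$$\sum_jW^-_{ij}\ge(n-k)w_i-W_{is}\ge(n-k-1)w_i.$$
So $(w^-,W^-)\in\mathcal P_{k+1}$. The total weight drops by at most $1$, and
$$\Lambda_{x'}(W^-)=\Lambda_x(W^-)\le\Lambda_x(W).$$
It follows that $\lambda_{k+1}(x')\le\lambda_k(x)$. By symmetry, $\lambda_{k+1}(x)\le\lambda_k(x')$.

Suppose $r\le K-2$, and let $w\in Q_r(x)$ have witness $W$. Then $(w^-,W^-)\in\mathcal P_{l_{r+1}}$. Since $k_r=k_{r+1}+1$,
$$\Lambda_{x'}(W^-)\le\lambda_{k_r}(x)+\zeta^2\le\lambda_{k_{r+1}}(x')+\zeta^2.$$
Thus $w^-\in Q_{r+1}(x')$. Its objective value for $x'$ equals that of $w$ for $x$, minus $w_sa_s^2$. This proves the claim for $r\le K-2$.

For $r=K-1$, the claim follows from $h_{K-1}(g;x)\le\sum_ia_i^2\le h_K(g;x')+a_s^2$. ∎

Averaging Lemma A.2 over $r$ and telescoping gives, for every $g$,
$$\bar h(g;x)-\bar h(g;x')\le a_s(g)^2+\frac{D_0(g;x')}K.$$
By (6), (7) and Lemma A.1(a), the positive part of the left side has $L^2$ norm at most $\frac{11}8\cdot\frac6\omega$. Exchanging $x$ and $x'$ gives the same bound for the negative part. Hence (8) yields
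$$\|U(x)-U(x')\|\le2\sqrt2\cdot\frac{11}8\cdot\frac6\omega\le\frac{24}\omega.$$
By Lemma A.1(c) and (d),
$$\|F(x)-F(x')\|\le7.6\,C\cdot\frac{24}\omega\cdot\frac7n\le\frac{1300\,C}{n-2f}.$$

### A.3 Computation

Rescale so that $C=1$. The programs defining $\lambda_{k_r}$ and $h_r$ are convex in $(w,W)$, and a top eigenvector provides a subgradient of $\Lambda_x$.

The point $w_i=1-\frac1{2n}$, $W_{ij}=(1-\frac1{2n})^2$ is strictly feasible for the first program. Its multiple by $\zeta^2/4$ is strictly feasible for the second. In both cases every constraint has slack at least inverse polynomial in $n$ and $1/\zeta$. The ellipsoid method (Grötschel et al., 1988) therefore approximates both values in polynomial time.

Errors in $\lambda_{k_r}$ are harmless. Scaling $(w,W)$ by a factor in $[0,1]$ preserves membership in $\mathcal P_{l_r}$, and scales both $\Lambda_x$ and the objective by that factor. So an error $\nu\zeta^2$ in the threshold, with $\nu\le1/2$, changes $h_r$ by a factor $1\pm O(\nu)$.

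Since $0\le\bar h\le\sum_ia_i^2$, the vector $2g\bar h(g)$ has second moment $O(n^2d)$. A coordinate-wise median of means with $\mathrm{poly}(n,d,1/\zeta,\log(1/\beta))$ samples estimates $U$ within $\zeta n/200$, with probability $1-\beta$. Polynomially many bits of each sample suffice, because $g\bar h(g)$ has a polynomially bounded local Lipschitz constant. The last coordinate of the estimate is then at least $n/8$, so Lemma A.1(d) gives accuracy $\zeta/2$. This completes the proof of Proposition 4.1. ∎

Rounding the result to $\Gamma$ implements step 2(b) of Algorithm 1.

### A.4 Proof of Theorem 4.1

We use two published results.

**Fact A.1 (Rabin and Ben-Or, 1989; Cramer et al., 1999; Canetti, 2000).** Consider $n$ parties in a synchronous network with secure pairwise channels and broadcast. Let $f<n/2$ and $\beta>0$, and let $\mathcal F$ be a randomized Boolean circuit with a public output. There is a protocol of cost $\mathrm{poly}(n,|\mathcal F|,\log(1/\beta))$ with the following property.

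For every unbounded adversary controlling $f$ parties, there is a simulator that only chooses those parties' inputs and then receives the output of $\mathcal F$. For all honest inputs and auxiliary information, the pair (adversary's view, honest outputs) is within total variation $\beta$ of the pair (simulated view, output of $\mathcal F$ delivered to all honest parties). Under sequential composition, these errors add.

**Fact A.2 (Mironov, 2017).** Consider an adaptive composition of $T$ Gaussian mechanisms with sensitivity $s$ and variance $\sigma^2$, and put $\rho=Ts^2/(2\sigma^2)$. It is $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

**Reduction to an ideal execution.** The server relays messages faithfully, so it provides broadcast and authenticated channels. Ciphertexts between honest workers are uniform strings of fixed length, independent of the plaintexts, which an adversary could generate itself. Everything else seen by the server and the malicious workers can be generated from the adversary's view in Fact A.1 and the revealed secrets. We fix those secrets and treat them as part of the adversary.

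In the *ideal execution*, a trusted party performs step 2 and the simulator supplies the malicious inputs. This party samples $\xi_t$ exactly. Whenever $\hat F_t$ is farther than $\zeta$ from $F(x)$, it replaces $\hat F_t$ by a nearest grid point to $F(x)$. There are three errors of size $\beta$ per iteration, so the real and ideal executions are within total variation
$$3T\beta=\delta^2/(4T). \tag{9}$$

**Privacy of the ideal execution.** Fix the coins of the simulator and of step 2(b). Given $R_1,\dots,R_{t-1}$, the model $\theta_t$ and the malicious inputs are then determined. Adjacent datasets change only one $x_i$, so $\hat F_t$ has sensitivity at most $\Delta+2\zeta\le2\Delta$.

Since $\hat F_t\in\Gamma$, the output $R_t$ is the rounding of $\hat F_t+\mathcal N(0,\sigma^2I_d)$. Apply Fact A.2 with $\delta'=\delta/2$. By (4), $\rho=\varepsilon^2/(8\log(2/\delta))$, so the privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. Post-processing and averaging over the fixed coins show that the simulated view and the output are $(\varepsilon,\delta/2)$-DP.

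By (9) and $e^\varepsilon\le1/\delta$, passing to the real execution adds at most $(1+e^\varepsilon)\delta^2/4\le\delta/2$ to the second parameter. ∎

## B Robustness Analysis: Proof of Proposition 4.2

Fix $S$ of size $n-f$. Put $z_i=x_i-\bar x_S$ and $\bar\lambda=\lambda_S+\zeta^2$.

**Feasible weights have small second moment.** Since $k_r\ge f$, the pair $(\mathbf 1_S,\mathbf 1_S\mathbf 1_S^\top)$ is feasible in the definition of $\lambda_{k_r}(x)$. Its spread is $(|S|/n)^2\lambda_S$. Hence $\lambda_{k_r}(x)\le\lambda_S$.

Let $w\in Q_r(x)$ have witness $W$, and let $v$ be a unit vector. By (6), for every $i$,
$$\sum_{j\in S}W_{ij}\ge(n-l_r-f)w_i\ge\tfrac34\omega n\,w_i.$$
Using $z_i=(x_i-x_j)+z_j$ and $\sum_iW_{ij}\le n$, we obtain
$$
\tfrac34\omega n\sum_iw_i\langle z_i,v\rangle^2
\le2\sum_{i,j}W_{ij}\langle x_i-x_j,v\rangle^2+2n\sum_{j\in S}\langle z_j,v\rangle^2
\le4n^2\bar\lambda+2n^2\lambda_S.
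$$
Therefore
$$\sum_iw_i\langle z_i,v\rangle^2\le8n\bar\lambda/\omega. \tag{10}$$

**First bound.** We have $\mathbb Ea_i=1$ and $\sum_{i\in S}z_i=0$. Lemma A.1(b) thus gives
$$
U_2\,(F(x)-\bar x_S)=\mathbb E\sum_iw_ia_iz_i=\mathbb E\sum_{i\notin S}w_ia_iz_i-\mathbb E\sum_{i\in S}(1-w_i)a_iz_i.
$$
Take the inner product with $v$ and apply Cauchy–Schwarz to each sum. By (10), (7) and Lemma A.1(a),
$$
\begin{aligned}
U_2\,|\langle F(x)-\bar x_S,v\rangle|
&\le\sqrt{8n\bar\lambda/\omega}\ \,\mathbb E\Big(\sum_{i\notin S}a_i^2\Big)^{1/2}+\sqrt{n\lambda_S}\ \,\mathbb E\sqrt{D_r}\\
&\le\big(3+\sqrt{45/32}\big)\sqrt{fn\bar\lambda/\omega}.
\end{aligned}
$$
Dividing by $U_2\ge n/7$ and maximizing over $v$ gives $\|F(x)-\bar x_S\|\le30\sqrt{f\bar\lambda/(n-2f)}$.

**Second bound.** A direct computation gives $2\,\mathbb E[gh_K]=\sum_iy_i$. By (8) and Lemma A.1(a),
$$\Big\|U-\sum_iy_i\Big\|\le2\cdot\tfrac{11}8\cdot\tfrac54f.$$
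Since $\|y_i\|\le\sqrt2$, it follows that $\|U-\sum_{i\in S}y_i\|\le5f$.

The linear map $(V_1,V_2)\mapsto CV_1-V_2\bar x_S$ has norm at most $\sqrt2\,C$. It sends $\sum_{i\in S}y_i$ to $0$, and it sends $U$ to $U_2(F(x)-\bar x_S)$. Hence $\|F(x)-\bar x_S\|\le35\sqrt2\,fC/n\le50fC/n$. ∎

## C Utility Analysis: Proof of Theorem 4.2 and Corollary 4.1

### C.1 Preliminaries

On $\Theta$ we have $\|\nabla\mathcal L_{\mathcal H}\|^2\le C^2$. In the strongly convex case, also $\mathcal L_{\mathcal H}-\mathcal L_\star\le C^2/(2\mu)$. By (9), passing to the ideal execution changes the two expected errors by at most $C^2/T$ and $C^2/(\mu T)$ respectively. We therefore analyze the ideal execution.

Clipping is inactive, and rounding moves each honest gradient by at most $\zeta$. So $\|\bar x_{\mathcal H}-\nabla\mathcal L_{\mathcal H}(\theta_t)\|\le\zeta$ and $\sqrt{\lambda_{\mathcal H}}\le G_{\rm cov}+\zeta$. Write
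$$R_t=\nabla\mathcal L_{\mathcal H}(\theta_t)+b_t+\xi_t.$$
By Proposition 4.2, $\|b_t\|\le b$ always holds, for a number $b$ with
$$b^2\lesssim B+n\zeta^2\le B+C^2/T.$$

The noise $\xi_t$ is symmetric and independent of $(\theta_t,b_t)$. Rounding to the nearest grid point at most doubles the absolute value of a coordinate, so $\mathbb E\|\xi_t\|^2\le4d\sigma^2$. Lemma A.1(c) then gives $\mathbb E\|R_t\|^2\le V:=81C^2+4d\sigma^2$.

### C.2 Strongly Convex Case

We add a bias term to the argument of Lacoste-Julien et al. (2012). Let $\theta_\star$ minimize $\mathcal L_{\mathcal H}$ on $\Theta$. Put $r_t=\mathbb E\|\theta_t-\theta_\star\|^2$ and $e_t=\mathbb E[\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_\star]$.

Projection is nonexpansive, and $|\langle b_t,\theta_t-\theta_\star\rangle|\le b^2/\mu+\frac\mu4\|\theta_t-\theta_\star\|^2$. Together with strong convexity, this gives
$$r_{t+1}\le r_t-2\gamma_t\Big(e_t+\frac\mu4r_t-\frac{b^2}\mu\Big)+\gamma_t^2V.$$
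Substitute $\gamma_t=4/(\mu(t+1))$, solve for $e_t$, and multiply by $t$:
$$te_t\le\frac{tb^2}\mu+\frac\mu8\big(t(t-1)r_t-t(t+1)r_{t+1}\big)+\frac{2V}\mu.$$
Summing over $t$ yields
$$\sum_t\pi_te_t\le\frac{b^2}\mu+\frac{4V}{\mu(T+1)}.$$
Inserting (4) proves part 1.

Corollary 4.1 follows because $n-2f\ge\frac\eta{2+\eta}n$, and $C^2/T\lesssim\varrho_{\rm DP}$ for the stated $T$. ∎

### C.3 Non-convex Case

Write $\gamma=\gamma_t\le1/L$ and $\nabla_t=\nabla\mathcal L_{\mathcal H}(\theta_t)$. The case $\mathcal L_0=0$ is trivial. Otherwise, smoothness gives
$$
\begin{aligned}
\mathbb E[\mathcal L_{\mathcal H}(\theta_{t+1})-\mathcal L_{\mathcal H}(\theta_t)]
&\le\mathbb E\Big[-\gamma\langle\nabla_t,\nabla_t+b_t\rangle+\frac\gamma2\|\nabla_t+b_t\|^2\Big]+2L\gamma^2d\sigma^2\\
&\le-\frac\gamma2\mathbb E\|\nabla_t\|^2+\frac\gamma2b^2+2L\gamma^2d\sigma^2.
\end{aligned}
$$
Summing over $t$,
$$\frac1T\sum_t\mathbb E\|\nabla_t\|^2\le b^2+\frac{2\mathcal L_0}{\gamma T}+4L\gamma d\sigma^2\le b^2+\frac{2L\mathcal L_0}T+6\sqrt{\frac{L\mathcal L_0d\sigma^2}T}.$$
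Inserting (4) proves part 2. ∎

## D Lower Bounds: Proofs of Theorems 4.3 and 4.4

### D.1 Preliminaries

Each worker $i$ holds $m$ copies of one point $x_i\in\mathbb B_{C/2}$. Assumption 2.1 then reads $\lambda_{\mathcal H}\le G_{\rm cov}^2$. The function $\mathcal L_{\mathcal H}$ is $\mu$-smooth and has the global minimizer $\bar x_{\mathcal H}/\mu\in\Theta$. Hence, for every $\theta\in\mathbb R^d$,
$$\mathcal L_{\mathcal H}(\theta)-\mathcal L_\star\ge\frac1{2\mu}\|\nabla\phi(\theta)-\bar x_{\mathcal H}\|^2. \tag{11}$$

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw independent $u_1,\dots,u_N\in\{\pm1\}^d$ with independent coordinates and mean $p$. Let $\bar u$ be their average. Note that $\mathbb E\|u_j-p\|^2=2d/3$.

We use the following bound (Vershynin, 2018, Theorem 4.4.5). An $N\times d$ matrix with independent centered entries bounded by $2$ has operator norm $O(\sqrt N+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$. Take $t^2=\log(2000N^2)$. Then, for an absolute constant $c_0$, the event
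$$\mathcal E=\Big\{\lambda_{\max}\Big(\sum_j(u_j-p)(u_j-p)^\top\Big)\le c_0(N+d)\Big\}$$
has probability at least $1-1/(1000N^2)$.

We also need a form of the fingerprinting lemma.

**Lemma D.1.** Let $M$ be a random vector that is independent of $p$ given $u_1,\dots,u_N$. If $\mathbb E\|M-\bar u\|^2\le\alpha^2$, then
$$\sum_j\mathbb E\langle M-\bar u,u_j-p\rangle\ge-2\alpha\sqrt d.$$

*Proof.* Laplace's rule of succession gives $\mathbb E[p\mid u_1,\dots,u_N]=\frac N{N+2}\bar u$. The sum therefore equals $\frac{2N}{N+2}\mathbb E\langle M-\bar u,\bar u\rangle$. Since $\|\bar u\|\le\sqrt d$, Cauchy–Schwarz concludes. ∎

### D.2 Proof of Theorem 4.3

**Robustness term.** We use the standard indistinguishability argument (Karimireddy et al., 2022). Assume $f\ge1$, and put
$$a=\min\Big\{\frac C2,\ \frac{G_{\rm cov}(n-f)}{\sqrt{f(n-2f)}}\Big\}.$$
Give $ae_1$ to $f$ workers and $0$ to the others, and let everyone follow the protocol.

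The honest set may consist of the $n-f$ workers holding $0$. It may also consist of the $f$ workers holding $ae_1$ and $n-2f$ others. Its variance is then $a^2f(n-2f)/(n-f)^2\le G_{\rm cov}^2$. Both choices satisfy Assumption 2.1 and give the same output distribution. Their means are $fa/(n-f)$ apart, so (11) gives
$$\varrho\ge\frac1{8\mu}\Big(\frac{fa}{n-f}\Big)^2\ge\frac B{32\mu}.$$

**Privacy term.** We duplicate data points, following Steinke and Ullman (2016). Put
$$\tau=\log(1/\delta),\qquad k=\min\{n-f,\lfloor\tau/(2\varepsilon)\rfloor\}\ge1,\qquad N=\lfloor(n-f)/k\rfloor.$$
Fix $\mathcal H$. For each $j\le N$, give the point $Cu_j/(2\sqrt d)$ to a separate group of $k$ honest workers. All other workers hold $0$, and everyone follows the protocol. Then $\bar x_{\mathcal H}=s\bar u$, where
$$s=\frac{Nk}{n-f}\cdot\frac C{2\sqrt d}\ge\frac C{4\sqrt d}.$$

Fewer than $k$ honest workers hold $0$. Taking second moments about $Cp/(2\sqrt d)$, on $\mathcal E$ we have
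$$\lambda_{\mathcal H}\le\frac{C^2k}{4d(n-f)}\big(c_0(N+d)+d\big)\lesssim C^2\Big(\frac1d+\frac\tau{n\varepsilon}\Big).$$
So Assumption 2.1 holds on $\mathcal E$ if $c$ is small. Let $M$ be the projection of $\nabla\phi(\hat\theta)/s$ onto $[-1,1]^d$. By (11),
$$\alpha^2:=\mathbb E\|M-\bar u\|^2\le\frac{32\mu d\varrho}{C^2}+\frac d{250N^2}. \tag{12}$$

Define
$$V_j=M-\frac1N\Big(p+\sum_{i\ne j}u_i\Big)=M-\bar u+\frac{u_j-p}N,\qquad Z_j=\langle V_j,u_j-p\rangle.$$
Then $|Z_j|\le4d$ and $\mathbb E\|V_j\|\le\alpha+\sqrt d/N$. Lemma D.1 gives $\sum_j\mathbb EZ_j\ge\frac23d-2\alpha\sqrt d$.

Suppose $M$ were computed with the data of group $j$ replaced by $0$. Then $V_j$ would be independent of $u_j$ given $p$. By Hoeffding's inequality, the event $Z_j>\sqrt{2\tau}\|V_j\|$ would have probability at most $\delta$.

Now apply group privacy conditionally on $(p,u_1,\dots,u_N)$. The true probability of that event is at most $e^{k\varepsilon}(\delta+k\delta)\le2k\sqrt\delta$. Hence $\mathbb EZ_j\le\sqrt{2\tau}\,\mathbb E\|V_j\|+8dk\sqrt\delta$. Summing over $j$,
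$$\tfrac23d-2\alpha\sqrt d\le\sqrt{2\tau}\,(N\alpha+\sqrt d)+8dn\sqrt\delta.$$

Since $\tau\le cd$ and $n^2\delta\le c$, for small $c$ we get $d/2\le\alpha(2\sqrt d+N\sqrt{2\tau})$. Thus
$$\alpha^2\ge\min\Big\{\frac d{64},\frac{d^2}{32N^2\tau}\Big\}.$$
The last term of (12) is at most half of this minimum. So $\varrho\gtrsim\frac{C^2}\mu\min\{1,d/(N^2\tau)\}$.

If $N=1$, this last minimum equals $1$. Otherwise $k\ge\tau/(4\varepsilon)$, so $N\le4n\varepsilon/\tau$. In both cases $\varrho\gtrsim\min\{C^2,\varrho_{\rm DP}\}/\mu$. Combining this with the robustness term proves the theorem. ∎

### D.3 Proof of Theorem 4.4

A server that holds all $n$ messages can compute what it would output if any $f$ of them were missing. We compare these outputs to build an attack on each worker.

**Setup.** Take $N=n$ and $x_i=Cu_i/(2\sqrt d)$. Let $Y=(Y_1,\dots,Y_n)$ be the messages sent when everyone follows the protocol. Any given worker may be honest in this execution. After averaging over the secrets, $Y$ is therefore $(\varepsilon,\delta)$-DP with respect to each $u_i$.

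Partition $[n]$ into nonempty blocks $I_1,\dots,I_f$ of size at most $2n/f$. Draw $J_b$ uniformly from $I_b$, independently of each other and of everything else. Put $\mathcal H=[n]\setminus\{J_1,\dots,J_f\}$. On $\mathcal E$, every such set has
$$\lambda_{\mathcal H}\le\frac{C^2c_0(n+d)}{4d(n-f)}\le G_{\rm cov}^2.$$

Let $\hat\theta$ be the output when the workers $J_1,\dots,J_f$ are silent. Project $\frac{2\sqrt d}C\nabla\phi(\hat\theta)$ onto $[-1,1]^d$, average over the server's coins, and call the result $M=M(Y,J)$. By (11) and Jensen's inequality,
$$\mathbb E\|M-\bar u_{\mathcal H}\|^2\le\frac{8\mu d\varrho}{C^2}+\frac d{250n^2}.$$
Moreover, $\mathbb E\|\bar u_{\mathcal H}-\bar u\|^2=\frac{2d}3\big(\frac1{n-f}-\frac1n\big)\le\frac{4df}{3n^2}$. Therefore
$$\alpha^2:=\mathbb E\|M-\bar u\|^2\le\frac{16\mu d\varrho}{C^2}+\frac{3df}{n^2}. \tag{13}$$

**The attack vectors are short.** For $i\in I_b$, define the following functions of $Y$:
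$$\bar M=\mathbb E_JM,\qquad\bar M_i=\mathbb E_J[M\mid J_b=i],\qquad A_i=\bar M-\bar M_i.$$
Fix $Y$ and the data. The $J_b$ are independent, so the random vectors $\mathbb E_J[M\mid J_b]-\bar M$ are projections of $M-\bar M$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives
$$\sum_b\frac1{|I_b|}\sum_{i\in I_b}\|A_i\|^2\le\mathbb E_J\|M-\bar M\|^2\le\mathbb E_J\|M-\bar u\|^2.$$
Consequently,
$$\sum_i\mathbb E\|A_i\|^2\le\frac{2n}f\alpha^2. \tag{14}$$

**They correlate with the data.** Let $Z_i=\langle A_i,u_i-p\rangle$. The vector $\bar M_i$ does not use $Y_i$. Because the algorithm is non-interactive, $\bar M_i$ is independent of $u_i$ given $p$. So $\mathbb E\langle\bar M_i,u_i-p\rangle=0$.

We also have $\sum_i\mathbb E\langle\bar u,u_i-p\rangle=2d/3$ and $\mathbb E\|\bar M-\bar u\|^2\le\alpha^2$. Lemma D.1 applied to $\bar M$ gives
$$\sum_i\mathbb EZ_i=\sum_i\mathbb E\langle\bar M,u_i-p\rangle\ge\tfrac23d-2\alpha\sqrt d. \tag{15}$$

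**Privacy limits the correlation.** Generate $Y'$ with $u_i$ replaced by a conditionally independent copy given $p$. Put $Z_i'=\langle A_i(Y'),u_i-p\rangle$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le(\mathbb E\|A_i\|^2)^{1/2}$. Both $|Z_i|$ and $|Z_i'|$ are at most $4d$.

Apply DP conditionally on $p$ and all the data. For every $t\ge0$,
$$\Pr[Z_i>t]\le e^\varepsilon\Pr[Z_i'>t]+\delta,\qquad\Pr[Z_i<-t]\ge e^{-\varepsilon}\Pr[Z_i'<-t]-\delta.$$
Integrating over $t\in[0,4d]$ and using $\varepsilon\le1$,
$$\mathbb EZ_i\le\sinh(\varepsilon)\,\mathbb E|Z_i'|+8d\delta\le2\varepsilon(\mathbb E\|A_i\|^2)^{1/2}+8d\delta.$$

Sum over $i$, and use Cauchy–Schwarz with (14) and (15):
$$\tfrac23d-2\alpha\sqrt d\le\frac{3n\varepsilon\alpha}{\sqrt f}+8nd\delta.$$
Since $n\delta\le c$, we get $d/2\le\alpha(2\sqrt d+3n\varepsilon/\sqrt f)$, and so
$$\alpha^2\ge\min\Big\{\frac d{64},\frac{fd^2}{144n^2\varepsilon^2}\Big\}.$$
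For $n\ge192$ and $d\ge864$, the last term of (13) is at most half of this minimum. This proves the bound for non-interactive algorithms. The only property of the secrets that we used is their independence from $p$ and the data.

**Application to CafCor.** In CafCor, each worker adds data-independent noise to its clipped gradient, and sends a momentum, that is, a fixed linear combination of its noisy gradients so far. For the loss (5), the gradient is $\nabla\phi(\theta_t)-x_i$, and clipping is never active.

Each message is thus the sum of two vectors. The first is determined by the broadcast models. The second, $Y_{i,t}$, is determined by $x_i$ and the worker's noise.

The transcript determines $Y_i=(Y_{i,t})_t$ for all $i$, so these vectors inherit its privacy. Conversely, from the $Y_i$ the server can replay the whole execution, treating a silent worker as one that sends zeros. This defines a non-interactive algorithm with CafCor's guarantees on the instances above, so the lower bound applies to CafCor. ∎
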